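# On Ordinal VC-Dimension and Predictive Complexity under Arbitrary Connectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan proved that ordinal VC-dimension equals predictive complexity when the data are closed under all boolean operators. We determine what happens under every set of boolean connectives, and find four possibilities. Equality is guaranteed exactly when the connectives define the ternary discriminator. In a second case the largest gap is 1. In a third, the largest gap at VC-dimension $\omega\times\alpha+m$ is $\lfloor\log_2((\ln 4-o(1))(m+1))\rfloor$. In the fourth, only the trivial constraints hold. We then treat connectives on $k$ truth values. A single condition on 4-ary terms is necessary and sufficient for the two measures to be defined simultaneously. Under that condition, the leading exponent of the predictive complexity is at most $k-1$ times that of the VC-dimension, and the factor $k-1$ is optimal.

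**Keywords:** Inductive inference, ordinal VC-dimension, predictive complexity, Littlestone dimension, clones, finite algebras.

## 1 Introduction

VC-dimension measures how long a class of hypotheses can be split by questions that do not depend on earlier answers [15]. The optimal number of prediction mistakes measures how long it can be split by questions that do [11]. Thresholds on a line show that the first quantity can be 1 while the second is unbounded. Martin, Sharma and Stephan [12] gave both quantities ordinal values in the setting of logical paradigms. Their main result, Proposition 11, says that if the data are closed under boolean operators, then the two values are defined together and are equal. The proof merges the questions asked on different branches by a definition by cases. This is not available when the data are closed only under parity, or only under implication, or under the connectives of a many-valued logic.

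We replace the hypothesis of that result by necessary and sufficient ones. Closure under a set of boolean connectives guarantees equality iff the connectives define the majority of $x,\neg y,z$. It guarantees that the two measures are defined together iff some connective is not monotone and some connective depends on at least two variables. Proposition 12 describes the pairs of values that can occur for every set of connectives. For parity, in particular, the measures agree at limit ordinals, but their finite parts can differ by a logarithmic amount. Proposition 14 settles the question of definedness for all connectives on any finite set of truth values. It comes with an ordinal bound whose constant is optimal by Proposition 16. As in the main result of [12], predictors are not required to be computable.

Predictive complexity has since been studied as ordinal Littlestone dimension [3], and its finite form is Shelah's 2-rank [4]. The journal version of [12] adds effective versions of the measures. The two finite dimensions are known to coincide for zero sets of a finite dimensional space of functions [8]. The effect of a single application of a connective on Littlestone dimension is studied in [1, 7]. Clones and finite algebras have been used to classify efficient learnability [5, 6, 10]. In [1, 5–8, 10] the algebraic structure is placed on the hypotheses. For closure conditions on the data, the closest result we know is that of [12]. We borrow a squaring argument from linear hashing [2] and the localization method of tame congruence theory [9, 13].

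Section 2 collects the facts we need from topology and algebra. Section 3 defines the measures and the closure conditions. Section 4 contains the results, and Section 5 some closing remarks.

## 2 Background

Ordinal multiplication is written $\times$, the natural sum $\#$, and addition modulo 2 $\oplus$. The symbol $\infty$ stands for "undefined". It exceeds every ordinal, and $\infty+1=\infty$. We write $\deg\gamma$ for the leading exponent in the Cantor normal form of $\gamma$, with $\deg 0=0$. Thus $\gamma$ is finite iff $\deg\gamma=0$. For nonzero $\gamma,\delta$ we have $\deg(\gamma\times\delta)=\deg\gamma+\deg\delta$ and $\deg(\gamma\#\delta)=\max(\deg\gamma,\deg\delta)$.

A logical paradigm in the sense of [12] consists of a countable vocabulary, a nonempty set $\mathcal W$ of structures, and a nonempty set of sentences. Our measures depend only on the sets of models of these sentences in $\mathcal W$. We therefore call *paradigm* a pair $\mathcal P=(\mathcal W,\mathcal D)$, where $\mathcal W$ is a nonempty set of *worlds* and $\mathcal D$ is a nonempty countable family of subsets of $\mathcal W$, the *data*. Data are identified with their characteristic functions. Every such pair can be presented logically: enumerate the data as $(d_n)$, and represent $w$ by the Herbrand structure in which $P(\overline n)$ holds iff $w\in d_n$.

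The $\alpha$-th Cantor–Bendixson derivative of a Hausdorff space $X$ is written $X^{(\alpha)}$. The *height* $\mathrm{ht}(X)$ is the least $\alpha$ with $X^{(\alpha)}=\emptyset$, or $\infty$ if there is none. A nonempty compact space of defined height has a last nonempty derivative, which is finite. We call it the *top* of the space. For $U\subseteq X$ we have $U^{(\alpha)}\subseteq U\cap X^{(\alpha)}$, with equality if $U$ is open. The following estimates are standard.

**Lemma 1.** *(a) If $\pi:Y\to Z$ is continuous, $\mathrm{ht}(Z)\le\eta$, and all fibres of $\pi$ have height at most $\kappa$, then $\mathrm{ht}(Y)\le\kappa\times\eta$.*

*(b) A product of $r$ spaces of height at most $\alpha+1$ has height at most $(\alpha\#\cdots\#\alpha)+1$, with $r$ summands.*

*Proof.* For (a), we show by induction that $\pi(Y^{(\kappa\times\beta)})\subseteq Z^{(\beta)}$. Limit stages are intersections. If $z$ is isolated in $Z^{(\beta)}$, then $Y^{(\kappa\times\beta)}\cap\pi^{-1}(z)$ is open in $Y^{(\kappa\times\beta)}$ and has height at most $\kappa$. So it disappears after $\kappa$ further steps.

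For (b), call rank of a point the index of the last derivative containing it. Each point of the product has a neighbourhood in which every other point has a smaller natural sum of ranks of coordinates. By induction, that sum bounds the rank of the point. ∎

A *finite algebra* $\mathbf A=(A,C)$ is a finite nonempty set with a set $C$ of finitary operations. Constants in $C$ are treated as unary operations. The *clone* $[C]$ of *term operations* is obtained from $C$ and the projections by composition. Allowing also all constants from $A$ gives the *polynomials*. For $A=\{0,1\}$, the *dual* of $f$ is $\neg f(\neg x_1,\ldots,\neg x_n)$, and the *discriminator* is the majority of $x,\neg y,z$. The next fact is read off Post's list of boolean clones [14], which is reproduced in [5, Table 1].

**Fact 2.** *Every set $C$ of boolean functions is of exactly one of the following types.*

- *Type I: $[C]$ contains the discriminator.*
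- *Type II: after dualizing all members of $C$ if necessary, $[C]$ contains $x\wedge(y\vee\neg z)$, and whenever $f\in[C]$ and $f(a)=f(b)=1$, there is an $i$ with $a_i=b_i=1$.*
- *Type III: $[C]$ contains $x\oplus y\oplus z$ and consists of affine functions over $\mathbb F_2$.*
- *Type IV: all members of $C$ are monotone, or all depend on at most one variable.*

*The clone generated by the discriminator consists of the self-dual functions that vanish at $(0,\ldots,0)$. In particular, it contains $x\oplus y\oplus z$.*

In the notation of [5], type I comprises $\mathsf{BF},\mathsf R_0,\mathsf R_1,\mathsf R_2,\mathsf D,\mathsf D_1$. Type II comprises $\mathsf S_1,\mathsf S_{12},\mathsf S_1^n,\mathsf S_{12}^n$ and their duals, and type III the five $\mathsf L$ clones. On three or more values there are uncountably many clones. There we rely on a theorem of Pálfy [13]; see also [9, Chapter 4].

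**Fact 3.** *Suppose that a finite algebra has at least three elements, that each of its unary polynomials is constant or a permutation, and that some polynomial depends on more than one variable. Then the algebra has the same polynomials as a vector space over a finite field.*

## 3 The notions of complexity and closure

Fix a paradigm $\mathcal P$. The *sides* of $U\subseteq\mathcal W$ under a datum $d$ are $U\cap d$ and $U\setminus d$, and $d$ *splits* $U$ if both are nonempty. The letter $\mathcal U$ always denotes a nonempty finite family of subsets of $\mathcal W$. We write $\mathcal U/d$ for the family of all sides of its members under $d$.

**Definition 4.** By recursion on $\alpha$, we set:

- $\mathrm{pc}(U)\ge\alpha$ iff $U\ne\emptyset$ and for every $\beta<\alpha$ there is a datum under which both sides of $U$ have $\mathrm{pc}\ge\beta$;
- $\mathrm{vc}(\mathcal U)\ge\alpha$ iff $\emptyset\notin\mathcal U$ and for every $\beta<\alpha$ there is a datum $d$ with $\mathrm{vc}(\mathcal U/d)\ge\beta$.

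Each value is the largest $\alpha$ for which the condition holds. It is $\infty$ if the condition always holds, and $-1$ if it never does. We put $\mathrm{vc}(U)=\mathrm{vc}(\{U\})$, $\mathrm{vc}(\mathcal P)=\mathrm{vc}(\mathcal W)$ and $\mathrm{pc}(\mathcal P)=\mathrm{pc}(\mathcal W)$.

So $\mathrm{vc}(\mathcal P)$ is the rank of the empty set among the finite shattered sets of data, ordered by reverse inclusion. This is the VC-dimension of [12, Definition 2]. By [12, Property 8], $\mathrm{pc}(\mathcal P)$ is the predictive complexity, that is, the optimal ordinal bound on the number of mistakes. We use the following consequences of the definition freely.

**Property 5.**

- *We have $\mathrm{vc}(\mathcal U)\le\mathrm{pc}(U)$ for $U\in\mathcal U$, and $\mathrm{vc}(U)=0$ iff $\mathrm{pc}(U)=0$. Defined values are countable, since $\mathcal D$ is.*
- *Both measures are monotone in the worlds and in the data. They do not change if we add $\emptyset$, $\mathcal W$ or complements of data to $\mathcal D$, or identify worlds that no datum separates.*
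- *If $U$ is finite and nonempty, then $\mathrm{pc}(U)\le\log_2|U|$. Adding one world to $U$ raises each measure by at most 1, since one side of the first datum omits that world.*

The closure conditions come next, starting with two truth values.

**Definition 6.** Let $C$ be a set of boolean functions. A paradigm is *$C$-closed* if $\mathcal D$ is closed under the members of $C$, applied pointwise. The *spectrum* of $C$ is the set of pairs $(\mathrm{vc}(\mathcal P),\mathrm{pc}(\mathcal P))$ with $\mathcal P$ a $C$-closed paradigm.

With more truth values, a datum asserts that the value of a statement lies in a given set. The measures are still those of Definition 4.

**Definition 7.** Let $\mathbf A=(A,C)$ be a finite algebra.

- $\mathcal P$ is an *$\mathbf A$-paradigm* if $\mathcal D=\{f^{-1}(S):f\in\mathcal F,\ S\subseteq A\}$ for some countable set $\mathcal F$ of maps $\mathcal W\to A$ that is closed under $C$ pointwise.
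- $\mathbf A$ is *alternating* if for all distinct $u,v\in A$ there is a term operation $t$ with
$$t(u,u,u,v)=t(u,v,v,v)\ne t(u,u,v,v).$$

A $C$-closed paradigm becomes a $(\{0,1\},C)$-paradigm once $\emptyset$, $\mathcal W$ and complements are added.

Call $\mathcal P$ *normal* if $\mathcal W$ is a compact Hausdorff space and the data are clopen and separate points. Any paradigm can be made normal by replacing $\mathcal W$ with the closure of its image in $\{0,1\}^{\mathcal D}$. A finite boolean combination of data is empty after this replacement iff it was empty before. Hence both measures and both closure conditions are preserved, and we may assume normality when proving bounds.

## 4 Relationships between the two measures

We begin with two lemmas that compare the measures with Cantor–Bendixson derivatives. The first needs no closure, and is a form of the usual comparison between splitting rank and Cantor–Bendixson rank. Write $\mathcal U|X$ for $\{U\cap X:U\in\mathcal U\}$.

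**Lemma 8.** *Let $\mathcal P$ be normal, let $U$ and the members of $\mathcal U$ be clopen, and let $n\in\mathbb N$. If $\mathrm{pc}(U)\ge\omega\times\alpha+n$, then $\mathrm{pc}(U\cap\mathcal W^{(\alpha)})\ge n$. If $\mathrm{vc}(\mathcal U)\ge\omega\times\alpha+n$, then $\mathrm{vc}(\mathcal U|\mathcal W^{(\alpha)})\ge n$.*

*Proof.* We show by induction on $\alpha$ that $U\cap\mathcal W^{(\alpha)}=\emptyset$ implies $\mathrm{pc}(U)<\omega\times\alpha$. If $U\neq\emptyset$, its top is a finite set $U\cap\mathcal W^{(\beta)}$ with $\beta<\alpha$. Now every clopen $V$ with at most $m$ points in $\mathcal W^{(\beta)}$ has $\mathrm{pc}(V)<\omega\times\beta+m$. For $m=0$ this is the induction hypothesis. For $m>0$ it follows by induction on $m$, since under any datum one side of $V$ has at most $m-1$ such points.

This proves both assertions for $n=0$. The general case follows by induction on $n$, using the same datum on $\mathcal W^{(\alpha)}$ as on $\mathcal W$. ∎

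The second lemma takes the place of definition by cases. A random datum splits many sets at once, provided each has enough points of high rank.

**Lemma 9.** *Let $\mathcal P$ be normal and $p$ prime. Let $H$ be a nonempty set of maps $\mathcal W\to\mathbb F_p$ that separates points and is closed under $x-y+z$. Suppose that each fibre of each member of $H$ is a datum or the complement of one. If all members of $\mathcal U$ are clopen and meet $\mathcal W^{(\alpha)}$, then $\mathrm{vc}(\mathcal U)\ge\omega\times\alpha$.*

*Proof.* We use induction on $\alpha$, the zero and limit cases being immediate. Let $\alpha=\beta+1$. Each member of $\mathcal U$ has infinitely many points in $\mathcal W^{(\beta)}$. So it suffices to find integers $M(n,r)$ with the following property: any family of at most $r$ clopen sets, each with at least $M(n,r)$ points in $\mathcal W^{(\beta)}$, has $\mathrm{vc}\ge\omega\times\beta+n$.

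By the induction hypothesis we can take $M(0,r)=1$. Put
$$M=M(n+1,r)=\max(4pr+1,\ 2pM(n,2r)).$$
Given such a family, mark $M$ points of $\mathcal W^{(\beta)}$ in each member. The set $H$ is an affine space over $\mathbb F_p$. Choose a finite affine subspace that separates the marked points. Pick $h$ uniformly from it and, independently, $c$ uniformly from $\mathbb F_p$.

Each event $h(w)=c$ has probability $1/p$. For distinct marked $w,w'$, the difference $h(w)-h(w')$ is either uniformly distributed or a nonzero constant. Hence $\Pr[h(w)=h(w')=c]\le1/p^2$. The number of marked points of a given member that lie in $h^{-1}(c)$ therefore has mean $M/p$ and variance at most $M/p$. By Chebyshev's inequality, it deviates from its mean by $M/(2p)$ or more with probability at most $4p/M<1/r$.

So some $h^{-1}(c)$ leaves at least $M/(2p)\ge M(n,2r)$ marked points on both sides of every member. This completes the induction on $n$. ∎

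Together, the lemmas reduce every paradigm closed under ternary parity to a finite one.

**Proposition 10.** *Let $\mathcal P$ be normal and closed under $x\oplus y\oplus z$. If $\mathrm{ht}(\mathcal W)=\infty$, then $\mathrm{vc}(\mathcal P)=\mathrm{pc}(\mathcal P)=\infty$. Otherwise, with $T=\mathcal W^{(\alpha)}$ the top of $\mathcal W$,*
$$\mathrm{vc}(\mathcal P)=\omega\times\alpha+\mathrm{vc}(T),\qquad \mathrm{pc}(\mathcal P)=\omega\times\alpha+\mathrm{pc}(T).$$
*If moreover $\mathcal P$ is closed under the discriminator, then $\mathrm{vc}(T)=\mathrm{pc}(T)=\lfloor\log_2|T|\rfloor$.*

*Proof.* Lemma 9 with $p=2$ and $H=\mathcal D$ gives the converses of both implications of Lemma 8 for $n=0$. They follow for all $n$ by the same induction as before. This proves all but the last assertion.

The traces of the data on $T$ embed $T$ in some cube $\{0,1\}^n$. Suppose that $|T|\ge2^k$ with $k\ge1$. Divide $T$ into pairs, with at most one point left over, so that any two antipodal points of $T$ form a pair. There are at least $2^{k-1}$ pairs. Hence there is a surjection $F:T\to\{0,1\}^k$ that sends each pair to two antipodal points.

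Each coordinate of $F$ extends to a self-dual function on $\{0,1\}^n$. By Fact 2, that function or its negation is generated by the discriminator. So each coordinate of $F$ is the trace of a datum or of its complement, and $\mathrm{vc}(T)\ge k$. Property 5 gives the matching upper bound. ∎

For parity alone, the two finite measures differ. The order of magnitude $k2^k$ and the squaring argument in part (a) below are those of Alon, Dietzfelbinger, Miltersen, Petrank and Tardos [2]. We need the constant, and we may use only sums with an odd number of terms.

**Lemma 11.** *(a) Let $\mathcal P$ be normal and closed under $x\oplus y\oplus z$. If $T\subseteq\mathcal W$ is finite, $k\ge1$ and $|T|\ge k2^k\ln2$, then $\mathrm{vc}(T)\ge k$.*

*(b) Let $0<\varepsilon<1$. For all large $m$ there are $n$ and $T\subseteq\mathbb F_2^n$ such that, with all affine functions as data,*
$$\mathrm{vc}(T)=m,\qquad \mathrm{pc}(T)\ge m+\lfloor\log_2((1-\varepsilon)(m+1)\ln4)\rfloor.$$

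*Proof.* (a) Let $V$ be a vector space over $\mathbb F_2$ with $q\ge4$ elements, let $e\in V$ be nonzero, and let $G\subseteq V$. We claim that some $v\notin\{0,e\}$ satisfies $|G\cap(G+v)|\le|G|^2/q$. The difference between the two sides is unchanged when $G$ is complemented, so assume that $|G|\le q/2$. The average of the left side over $v\notin\{0,e\}$ is then at most $|G|(|G|-1)/(q-2)\le|G|^2/q$, which proves the claim.

Embed $T$ in $\mathbb F_2^n$ by the traces $d_1,\ldots,d_n$ of the data, and put $e=(1,\ldots,1)$. Since $|T|>2^{k-1}$, we have $n\ge k$. Apply the claim to the complement $G$ of $T$, and factor out $\{0,v\}$. The image of $e$ is nonzero, and the fraction of points outside the image of $T$ is at most the square of the previous fraction. After $n-k$ such steps we reach a space with $2^k$ points in which that fraction is at most
$$(1-|T|2^{-n})^{2^{n-k}}<\exp(-|T|2^{-k})\le2^{-k}.$$
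So $T$ is mapped onto this space. Choose coordinates on it in which the image of $e$ is $(1,\ldots,1)$. Each coordinate is then a sum of an odd number of the $d_i$, hence the trace of a datum. These $k$ data are shattered.

(b) Put $\delta=\varepsilon/3$, $k=m+1$ and $n=k^2$, and fix $j\in\mathbb N$ with $\delta2^{j/2}\ge4$. Put each point of $\mathbb F_2^n$ into $T$ independently with probability $\rho=(1-\delta)k2^{k-n}\ln2$. Each of the following holds with probability tending to 1.

- $|T|\ge(1-2\delta)k2^k\ln2$. This follows from Chebyshev's inequality.
- $\mathrm{vc}(T)<k$. Indeed, fix an affine surjection $\mathbb F_2^n\to\mathbb F_2^k$. Its fibres miss $T$ independently, each with probability $(1-\rho)^{2^{n-k}}\ge2^{-(1-\delta/2)k}$ for large $k$. So all of them meet $T$ with probability at most $\exp(-2^{\delta k/2})$. There are at most $2^{k(n+1)}$ such maps.
- Any $2^j$ distinct points of $T$ are affinely independent. Indeed, for $1\le r\le2^j$, the expected number of $r$-element subsets of $T$ with sum zero is at most $2^{n(r-1)}\rho^r\le2^{-k^2}(k2^k)^r$.

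Fix $T$ with these three properties. For $i\ge j$ put $u_i=(1+\delta)2^i-4\cdot2^{i/2}$, so that $2^i\le u_i\le2^{i+1}$. We show by induction that $U\subseteq T$ and $|U|\ge u_i$ imply $\mathrm{pc}(U)\ge i$. For $i=j$ this holds because affine functions cut out every subset of an affinely independent set.

Let $|U|\ge u_{i+1}$. For a uniformly random affine function $d$, the square of $\sum_{w\in U}(-1)^{d(w)}$ has mean $|U|$. So under some $d$, both sides of $U$ have size at least
$$\frac{|U|-\sqrt{|U|}}2\ge\frac{u_{i+1}-\sqrt{u_{i+1}}}2\ge(1+\delta)2^i-(2\sqrt2+1)2^{i/2}\ge u_i.$$
This completes the induction.

For large $m$ we obtain $\mathrm{pc}(T)\ge\lfloor\log_2(|T|/(1+\delta))\rfloor$, and $|T|/(1+\delta)\ge2^m(1-\varepsilon)(m+1)\ln4$. Finally, since $\mathrm{vc}(\mathbb F_2^n)=n>m$, we can add points to $T$ one at a time until $\mathrm{vc}(T)=m$. ∎

The first main result follows. Proposition 11 of [12] is the equality in its first clause, for $C=\{\wedge,\neg\}$.

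**Proposition 12.** *Let $C$ be a set of boolean functions, and let $\gamma,\delta$ range over the countable ordinals and $\infty$.*

1. *If $C$ has type I, its spectrum consists of the pairs $(\gamma,\gamma)$.*
2. *If $C$ has type II, its spectrum consists of the pairs $(\gamma,\gamma)$ and the pairs $(\gamma,\gamma+1)$ with $\gamma\ge1$.*
3. *If $C$ has type III, there is a function $g_C:\mathbb N\to\mathbb N$ such that its spectrum consists of $(\infty,\infty)$ and the pairs $(\omega\times\alpha+m,\ \omega\times\alpha+m+i)$ with $\alpha$ countable, $m\in\mathbb N$ and $0\le i\le g_C(m)$. Moreover,*
$$\lfloor\log_2((1-\varepsilon)(m+1)\ln4)\rfloor\le g_C(m)\le\lfloor\log_2((m+1)\ln4)\rfloor.$$
*The upper bound holds for all $m$. The lower bound holds for each $0<\varepsilon<1$ and all large $m$.*
4. *If $C$ has type IV, its spectrum consists of $(0,0)$ and all pairs $(\gamma,\delta)$ with $1\le\gamma\le\delta$.*

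*Proof.* For $\gamma=\omega\times\alpha+m$, let $K_\gamma$ be the interval of ordinals $[1,\omega^\alpha\times2^m]$ with the order topology. Its top is $K_\gamma^{(\alpha)}$ and has $2^m$ points. Let $K_\infty$ be the Cantor set with its usual order. By Proposition 10, $K_\gamma$ with all clopen sets as data has both measures equal to $\gamma$. So every spectrum contains every pair $(\gamma,\gamma)$. The same proposition shows that for $\gamma\ge1$, the measures remain $\gamma$ when one isolated point is added to $K_\gamma$.

*Type I.* No other pair occurs, by Proposition 10.

*Type II.* Complementing all data dualizes the connectives and preserves the measures. So we may assume that no dualization is needed in Fact 2. Put $s(x,y,z)=x\wedge(y\vee\neg z)$.

Let $d$ be a nonempty datum of a $C$-closed paradigm. The traces of the data on $d$ are closed under $x\wedge y=s(x,y,x)$, and under $y\vee\neg z$, which is the trace of $s(d,y,z)$. Hence they are closed under $y\vee z=z\vee\neg(z\vee\neg y)$ and under the discriminator
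$$(x\vee\neg y)\wedge(z\vee\neg y)\wedge(x\vee z).$$
Thus $\mathrm{vc}(d)=\mathrm{pc}(d)$. If $\mathrm{pc}(\mathcal P)\ge\beta+1$, some datum $d$ has $\mathrm{pc}(d)\ge\beta$, and so $\mathrm{vc}(\mathcal P)\ge\beta$. It follows that $\mathrm{pc}(\mathcal P)\le\mathrm{vc}(\mathcal P)+1$.

Conversely, let $1\le\gamma<\infty$. Take two disjoint copies of $K_\gamma$, with the clopen sets that lie within one copy as data. If $f\in C$ and $f(d_1,\ldots,d_n)$ met both copies, then so would some $d_i$. Hence the paradigm is $C$-closed. Splitting the copies apart shows that $\mathrm{pc}\ge\gamma+1$. The members of a shattered set have a common point, so they lie in one copy, and the other copy acts on them as a single extra point. Hence $\mathrm{vc}=\gamma$ and $\mathrm{pc}=\gamma+1$.

*Type III.* Let $g_C(m)$ be the largest value of $\mathrm{pc}(T)-m$ over finite normal $C$-closed paradigms $T$ with $\mathrm{vc}(T)=m$. Lemma 11(a) gives $|T|<2^m(m+1)\ln4$ for such $T$. Since $\mathrm{pc}(T)\le\log_2|T|$, the upper bound follows. The lower bound is Lemma 11(b). By Proposition 10, only the listed pairs occur.

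Let $T$ attain $g_C(m)$. It has a subset of $2^m$ points on which both measures equal $m$. Adding the other points one at a time produces $C$-closed paradigms realizing $(m,m+i)$ for every $i\le g_C(m)$. Given such a paradigm $T'$, consider the product of the spaces $T'$ and $K_{\omega\times\alpha}$. Its $\alpha$-th derivative is a copy of $T'$. Take as data the clopen sets whose trace on that copy is a datum of $T'$. This paradigm is normal and $C$-closed, and by Proposition 10 it realizes $(\omega\times\alpha+m,\ \omega\times\alpha+m+i)$.

*Type IV.* Property 5 excludes the pairs that are not listed. Let $1\le\gamma<\delta$, and let $\mathcal W$ be the disjoint union of $K_\gamma$ and $K_\delta$. Take as data the clopen subsets of $K_\gamma$, and the sets $K_\gamma\cup I$ with $I$ a clopen initial segment of $K_\delta$. They form a lattice containing $\emptyset$ and $\mathcal W$, so they are closed under all monotone functions. Adding complements gives a family with the same measures that is closed under all functions of one variable.

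A datum of the second kind is comparable with every member of the lattice, so it belongs to no shattered pair. For data of the first kind, $K_\delta$ acts as a single point. Hence $\mathrm{vc}=\gamma$.

By induction on $\omega\times\beta+n$, every clopen convex subset of $K_\delta$ with at least $2^n$ points in $K_\delta^{(\beta)}$ has $\mathrm{pc}\ge\omega\times\beta+n$. For $n>0$, a clopen initial segment separates $2^n$ such points into halves. For $n=0$, the set is nonempty and has infinitely many points in each earlier derivative. Hence $\mathrm{pc}\ge\delta$. If $\delta=\omega\times\alpha+m$, then $|\mathcal W^{(\alpha)}|<2^{m+1}$, and Lemma 8 gives $\mathrm{pc}\le\delta$. ∎

In the third clause $g_C(0)=0$, so the measures agree whenever either is a limit ordinal. The two bounds on $g_C(m)$ differ only when $(m+1)\ln4$ lies in an interval $[2^i,2^i/(1-\varepsilon))$, and such $m$ have upper density $O(\varepsilon)$. So the upper bound is exact on a set of density one, and exceeds $g_C(m)$ by at most 1 for all large $m$.

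We turn to more than two truth values. The next lemma finds, inside any alternating algebra, groups to which Lemma 9 can be applied. Its proof follows the construction of minimal sets and traces in [9].

**Lemma 13.** *Let $\mathbf B$ be a subalgebra of an alternating algebra, and let $S\subseteq B$ have at least two elements. Then there exist a unary polynomial $q$ of $\mathbf B$, an abelian group $N\subseteq B$ whose addition is the restriction of a polynomial of $\mathbf B$, a prime $p$, and a homomorphism $\chi:N\to\mathbb F_p$, such that $q(S)\subseteq N$ and $\chi\circ q$ is not constant on $S$.*

*Proof.* Polynomials are those of $\mathbf B$ unless stated otherwise. Consider the images of $S$ under unary polynomials that have at least two elements. There are finitely many, so one of them, $R=q(S)$, is terminal: each of its polynomial images with at least two elements can be mapped back onto $R$ by a unary polynomial. Every permutation of $R$ has finite order. Hence:

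$(*)$ If a unary polynomial $h$ is not constant on $R$, there is a unary polynomial $h^-$ such that $h^-\circ h$ is the identity on $R$.

Among the unary polynomials that are the identity on $R$, choose $e$ whose range $U=e(B)$ has least size. Let $M$ be the set of unary polynomials that map $U$ into $U$. If $h\in M$ is not constant on $R$, then $h^-\circ h\circ e$ is the identity on $R$ and takes at most $|h(U)|$ values. So $h$ permutes $U$.

Let $\theta$ be the equivalence relation on $U$ generated by the pairs $(h(a),h(b))$ with $a,b\in R$ and $h\in M$. It is preserved by $M$. Changing one argument at a time, we see that it is preserved by every polynomial under which $U$ is closed. If $h\in M$ does not permute $U$, then no $h\circ h'$ with $h'\in M$ does, so all these maps are constant on $R$. Such an $h$ is therefore constant on each $\theta$-class.

Let $N$ be the $\theta$-class containing $R$. Equip it with the restrictions of all polynomials under which both $U$ and $N$ are closed. These restrictions include the projections and constants and are closed under composition, so they are exactly the polynomials of the resulting algebra $\mathbf N$. By the previous paragraph, each unary one is constant or a permutation.

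Take distinct $u,v\in R$ and a term operation $t$ as in Definition 7. Put $g(x,y)=t(u,x,y,v)$, so that $g(u,u)=g(v,v)\ne g(u,v)$. Apply $(*)$ to $h(y)=g(u,y)$, and put $g'=e\circ h^-\circ g$. Then
$$g'(u,u)=g'(v,v)=u,\qquad g'(u,v)=v.$$
Since $g'$ takes its values in $U$, it preserves $\theta$, and so $N$ is closed under $g'$. On $N$ it depends on both variables.

If $|N|\ge3$, then by Fact 3, $N$ is a vector space whose addition is a polynomial of $\mathbf N$. If $|N|=2$, write $u=0$ and $v=1$. Then $g'$ is $x\oplus y$ or $\neg x\wedge y$, and the latter, together with the constant 1, generates all boolean functions. In either case $N$ is a vector space over some $\mathbb F_p$ with polynomial addition. Take for $\chi$ a linear form with $\chi(u)\ne\chi(v)$. ∎

This leads to the second main result.

**Proposition 14.** *Let $\mathbf A$ be an algebra with $k\ge2$ elements.*

1. *Suppose that $\mathbf A$ is alternating. Then for every $\mathbf A$-paradigm $\mathcal P$, $\mathrm{vc}(\mathcal P)$ is defined iff $\mathrm{pc}(\mathcal P)$ is, and in that case*
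$$\deg\mathrm{vc}(\mathcal P)\le\deg\mathrm{pc}(\mathcal P)\le(\deg\mathrm{vc}(\mathcal P))\times(k-1).$$
*In particular, one measure is finite iff the other is.*
2. *Otherwise, some $\mathbf A$-paradigm has finite VC-dimension and undefined predictive complexity.*

*Proof.* We start with the second clause. Suppose that the condition of Definition 7 fails for $u,v$. Let $\mathcal W=\mathbb Q$, and let $\mathcal F$ be generated by the maps that equal $u$ below some rational and $v$ from that rational on. Every nonempty open interval has, under some datum, two sides containing nonempty open intervals. So $\mathrm{pc}=\infty$.

Let $w_1<w_2<w_3$. On these points each generator reads $uuu$, $uuv$, $uvv$ or $vvv$. Identifying variables accordingly, we find for each $f\in\mathcal F$ a term operation $t$ with
$$f(w_1)=t(u,u,u,v),\qquad f(w_2)=t(u,u,v,v),\qquad f(w_3)=t(u,v,v,v).$$
Hence $f(w_1)=f(w_3)$ implies $f(w_2)=f(w_1)$, that is, the fibres of $f$ are convex. So $n$ data distinguish at most $n(k-1)+1$ classes of worlds. They can be shattered only if $2^n\le n(k-1)+1$, and the VC-dimension is finite.

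For the first clause, recall that $\mathrm{vc}\le\mathrm{pc}$ always holds. Let $\mathcal P$ be normal, given by $\mathcal F$, with $\mathrm{vc}(\mathcal P)=\omega\times\alpha+m$. Put $\eta=(\alpha\#\cdots\#\alpha)+1$, with $2^k$ summands.

*Step 1: a bound when constants are available.* Let $Y\subseteq\mathcal W$ be closed and let $\mathbf B$ be a subalgebra. Assume that every $f\in\mathcal F$ maps $Y$ into $B$, and that every constant map $Y\to B$ is the restriction of a member of $\mathcal F$. The restrictions of the members of $\mathcal F$ to $Y$ are then closed under the polynomials of $\mathbf B$. We claim that $\mathrm{ht}(Y)\le\eta^{k-1}$.

We prove by induction on $j\ge1$ that if $Y'\subseteq Y$ is closed and nonempty, and each $f\in\mathcal F$ takes at most $j$ values on $Y'$, then $\mathrm{ht}(Y')\le\eta^{j-1}$. For $j=1$, the set $Y'$ is a single point.

Let $j>1$. For each $S\subseteq B$ of size $j$, take $q_S,N_S,p_S,\chi_S$ from Lemma 13. Let $H_S$ be the group of maps $Y'\to\mathbb F_{p_S}$ generated by the maps $\chi_S\circ q_S\circ f$ with $f\in\mathcal F$ and $f(Y')=S$. By closure under polynomials, each member of $H_S$ has the form $\chi_S\circ f'$ with $f'\in\mathcal F$ and $f'(Y')\subseteq N_S$. Its fibres are therefore traces of data.

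Let $Z_S$ be the image of $Y'$ under the continuous map $y\mapsto(h(y))_{h\in H_S}$. With the fibres of the coordinate maps as data, $Z_S$ is a normal paradigm. Its VC-dimension is at most $\mathrm{vc}(\mathcal P)<\omega\times(\alpha+1)$. By Lemma 9, $\mathrm{ht}(Z_S)\le\alpha+1$. So $\prod_SZ_S$ has height at most $\eta$, by Lemma 1(b).

Consider a fibre of the map $Y'\to\prod_SZ_S$. If $f(Y')=S$ has $j$ elements, then $\chi_S\circ q_S\circ f$ is constant on the fibre, so $f$ omits a value of $S$ there. Hence every $f$ takes fewer than $j$ values on the fibre, which thus has height at most $\eta^{j-2}$. Lemma 1(a) completes the induction. The case $j=k$ is the claim.

*Step 2: finding the constants.* For $w\in\mathcal W$, the set $B_w=\{f(w):f\in\mathcal F\}$ is a subalgebra. The sets $X_j=\{w:|B_w|\le j\}$ are closed, with $X_0=\emptyset$ and $X_k=\mathcal W$. Let $w\in X_j\setminus X_{j-1}$. For each $b\in B_w$ choose $f_b\in\mathcal F$ with $f_b(w)=b$, and put
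$$Y=\{y\in X_j:f_b(y)=b\text{ for all }b\in B_w\}.$$
This is a clopen neighbourhood of $w$ in $X_j$. For $y\in Y$ we have $B_y\supseteq B_w$ and $|B_y|\le j$, so $B_y=B_w$. Step 1 therefore applies to $Y$.

With $\kappa=\eta^{k-1}$, it follows that $X_j^{(\kappa)}\subseteq X_{j-1}$ for $1\le j\le k$. Hence $\mathcal W^{(\kappa\times k)}=\emptyset$, and Lemma 8 gives
$$\mathrm{pc}(\mathcal P)<\omega\times\eta^{k-1}\times k.$$
In particular $\mathrm{pc}(\mathcal P)$ is defined. If $\alpha\ge1$, then $\deg\eta=\deg\alpha$ and $\deg\mathrm{vc}(\mathcal P)=1+\deg\alpha$. So
$$\deg\mathrm{pc}(\mathcal P)\le1+(\deg\alpha)\times(k-1)\le(1+\deg\alpha)\times(k-1),$$
as required.

*Step 3: the finite case.* Suppose that $\alpha=0$ but $\mathrm{pc}(\mathcal P)\ge\omega$. View $(\mathcal W,\mathcal F,\mathcal D)$ as a three-sorted structure with the relations $f(w)=a$, for $a\in A$, and $w\in d$. First-order sentences express that such a structure describes an $\mathbf A$-paradigm in which no $m+1$ data are shattered.

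Add constants $d_\sigma$ and $w_\sigma$ for all finite binary strings $\sigma$. Add the axioms $w_\sigma\in d_\tau$ when $\sigma$ extends $\tau1$, and $w_\sigma\notin d_\tau$ when $\sigma$ extends $\tau0$. Since $\mathrm{pc}(\mathcal P)\ge n$ for every $n\in\mathbb N$, each finite part of this theory has a model. So the whole theory has a countable model. That model gives an $\mathbf A$-paradigm with $\mathrm{vc}\le m$ and with an infinite binary tree of splittings, hence with $\mathrm{pc}=\infty$. This contradicts Step 2. ∎

We end with some instances of the criterion, and a construction showing that the bound is attained.

**Example 15.** Suppose that $g(x,x)$ is constant, and that for all $u\ne v$ one of $g(u,v)$ and $g(v,u)$ differs from that constant. Then any finite algebra with $g$ as a term operation is alternating. This covers the implication of every finite Łukasiewicz logic and of every finite Heyting algebra, with no other connective. It also covers every finite group, by $g(x,y)=xy^{-1}$.

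In contrast, Kleene's strong three-valued $\wedge,\vee,\neg$ do not form an alternating algebra. They are monotone for the order that puts "unknown" below the two other values, so the condition fails when $u$ is "unknown" and $v$ is "true".

**Proposition 16.** *For every $k\ge2$ there are an alternating algebra $\mathbf A$ with $k$ elements and an $\mathbf A$-paradigm $\mathcal P$ with $\deg\mathrm{vc}(\mathcal P)=\omega$ and $\deg\mathrm{pc}(\mathcal P)=\omega\times(k-1)$.*

*Proof.* Let $A=\{0,\ldots,k-1\}$, with an operation $g_u$ for each $u\le k-2$:
$$g_u(x,y)=\begin{cases}u+1&\text{if }\min(x,y)=u<\max(x,y),\\ \min(x,y,u)&\text{otherwise.}\end{cases}$$
For $u<v$ we have $g_u(u,u)=g_u(v,v)=u$ and $g_u(u,v)=g_u(v,u)=u+1$. So $\mathbf A$ is alternating.

*The worlds.* Put $\eta=\omega^\omega$. A *label* is a $(k-1)$-tuple of ordinals at most $\eta$, and labels are ordered lexicographically. Let $\mathcal W$ be the tree whose root has label $(\eta,\ldots,\eta)$, and in which each node has countably infinitely many children with each smaller label. The *cone* $[s]$ consists of $s$ and its descendants. Cones and their complements generate a Hausdorff topology. Every cone is compact, by induction on labels, because a neighbourhood of $s$ contains the cones of all but finitely many children of $s$.

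For $0\le i\le k-1$, let $\pi_i(s)$ be the first node on the path from the root to $s$ whose label agrees with that of $s$ in the first $i$ coordinates. Call the fibres of $\pi_i$ the *$i$-classes*. These partitions become finer as $i$ grows. The only 0-class is $\mathcal W$, and the $(k-1)$-classes are singletons.

Give the tree $Q_i=\pi_i(\mathcal W)$ the topology generated by its own cones and their complements. For $s\in Q_i$ we have $w\in[s]$ iff $\pi_i(w)\in[s]$, so $\pi_i:\mathcal W\to Q_i$ is continuous. If $z$ is an $(i-1)$-class, then within $\pi_i(z)$ the $i$-th coordinate strictly decreases from a node to its proper descendants. Hence $\pi_i(z)$ has height at most $\eta+1$.

*The data.* Let $\mathcal F$ be the countable set of continuous maps $f:\mathcal W\to A$ such that for every $i\le k-1$:

- (a) $\min(f,i)$ is constant on each $i$-class;
- (b) if $s\in Q_i$ and $f$ is not constant on the $i$-class of $s$, then $\{f\ge i\}\subseteq[s]$.

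Let $h=g_u(f,f')$ with $f,f'\in\mathcal F$. For $i\le u$ we have $\min(h,i)=\min(f,f',i)$, and $h$ is constant wherever $f$ and $f'$ both are. This gives (a) and (b). For $i>u$, the map $h$ is determined by $\min(f,i)$ and $\min(f',i)$, so it is constant on $i$-classes. Thus $\mathcal F$ is closed under the operations, and defines an $\mathbf A$-paradigm $\mathcal P$.

By (a), an $i$-class on which $f$ is not constant lies in $\{f\ge i\}$. By (b), the first nodes of two such classes lie in each other's cones, so they coincide. Hence *each datum splits at most one $i$-class, for each $i$.*

*Predictive complexity.* Every cone $[s]$ is a datum. To see this, define $f$ by $\{f\ge i\}=[\pi_i(s)]$ for all $i$. Condition (a) holds because $[\pi_j(s)]$ is a union of $i$-classes when $j\le i$. If $f$ is not constant on the $i$-class of $s'\in Q_i$, then some $[\pi_j(s)]$ with $j>i$ splits this class. So $\pi_j(s)$ lies on a path from $s'$ to a node of the class, and belongs to the class. Thus $s'=\pi_i(s)$, and (b) holds. Finally, $[s]=f^{-1}(k-1)$.

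Let $o(s)$ be the order type of the set of labels below that of $s$. We show by induction on $\beta$ that if $o(s)\ge\beta$, then $[s]$ minus finitely many cones of children has $\mathrm{pc}\ge\beta$. Given $\beta'<\beta$, split this set by the cone of a remaining child $s'$ with $o(s')=\beta'$, and apply the induction hypothesis to both sides. Taking for $s$ the root gives $\mathrm{pc}(\mathcal P)\ge\eta^{k-1}$.

*VC-dimension.* Fix a datum $d_1$ that splits $\mathcal W$. Let $z_i$ be the $i$-class split by $d_1$, or $\emptyset$ if there is none. So $z_0=\mathcal W$ and $z_{k-1}=\emptyset$.

For a nonempty compact $K\subseteq\pi_i(z_{i-1})$ with top $K^{(\beta)}$, put $\rho(K)=\omega\times\beta+|K^{(\beta)}|$, and put $\rho(\emptyset)=0$. Then $\rho$ is monotone, and $\rho(K)<\omega\times(\eta+1)=\eta+\omega$. If a nonempty $K$ is the union of two disjoint compact sets, one of them has smaller $\rho$. For clopen $U\subseteq d_1$ and $U'\subseteq\mathcal W\setminus d_1$, let $\Phi(U,U')$ be the natural sum of the $2(k-1)$ ordinals
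$$\rho(\pi_i(U\cap z_{i-1})),\qquad\rho(\pi_i(U'\cap z_{i-1}))\qquad(1\le i\le k-1).$$

Let $U,U'$ be nonempty and let $d$ be any datum. We claim that some side of $U$ and some side of $U'$ under $d$ have smaller $\Phi$. No summand can increase, so suppose that none can be decreased. We show by induction on $i$ that $U$ and $U'$ both meet $z_i$. This is true for $i=0$.

If both meet $z_{i-1}$, then the images under $\pi_i$ of the two sides of $U\cap z_{i-1}$ must intersect. So $d$ splits an $i$-class that meets $U$. Likewise it splits an $i$-class that meets $U'$. These two classes coincide. The common class is split by $d_1$, and so equals $z_i$. For $i=k-1$ this is absurd, which proves the claim.

By induction on $\Phi$, it follows that $\mathrm{vc}(\mathcal U)\le\Phi(U,U')$ whenever $U,U'\in\mathcal U$. Since $d_1$ was arbitrary, $\mathrm{vc}(\mathcal P)\le\eta\times2k$. So $\deg\mathrm{vc}(\mathcal P)\le\omega$. By Proposition 14, $\mathrm{pc}(\mathcal P)$ is defined, and
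$$\omega\times(k-1)\le\deg\mathrm{pc}(\mathcal P)\le(\deg\mathrm{vc}(\mathcal P))\times(k-1)\le\omega\times(k-1).$$
This forces both stated values. ∎

## 5 Conclusion

The theorem of Martin, Sharma and Stephan has two parts, and they need different amounts of closure. For boolean connectives, equality of the measures needs exactly the discriminator. Simultaneous definedness needs exactly alternation, for any finite number of truth values. Two finite questions remain open here. The function $g_C$ is determined exactly on a set of density one, but only to within 1 at the other large arguments. For alternating algebras with more than two elements, our proof that finite VC-dimension implies a finite mistake bound uses compactness and gives no explicit estimate.

## References

1. Alon, N., Beimel, A., Moran, S., Stemmer, U.: *Closure properties for private classification and online prediction.* arXiv:2003.04509 (2020)
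2. Alon, N., Dietzfelbinger, M., Miltersen, P.B., Petrank, E., Tardos, G.: *Linear hash functions.* J. ACM **46(5)** pp. 667–683 (1999)
3. Bousquet, O., Hanneke, S., Moran, S., van Handel, R., Yehudayoff, A.: *A theory of universal learning.* arXiv:2011.04483 (2020)
4. Chase, H., Freitag, J.: *Model theory and machine learning.* arXiv:1801.06566 (2018)
5. ten Cate, B.: *Fitting and learning basis-restricted propositional formulas.* arXiv:2609.08961 (2026)
6. Dalmau, V.: *Boolean formulas are hard to learn for most gate bases.* In Proc. of the 10th Intern. Conf. on Algorithmic Learning Theory. Springer-Verlag (1999)
7. Ghazi, B., Golowich, N., Kumar, R., Manurangsi, P.: *Near-tight closure bounds for Littlestone and threshold dimensions.* arXiv:2007.03668 (2020)
8. Guingona, V., Kolesnikov, A., Nierwinski, J., Soucy, R.: *Littlestone and VC-dimension of families of zero sets.* arXiv:2109.04805 (2021)
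9. Hobby, D., McKenzie, R.: *The Structure of Finite Algebras.* Contemporary Mathematics **76**, American Mathematical Society (1988)
10. Idziak, P., Marković, P., McKenzie, R., Valeriote, M., Willard, R.: *Tractability and learnability arising from algebras with few subpowers.* SIAM J. Comput. **39(7)** pp. 3023–3037 (2010)
11. Littlestone, N.: *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.* Machine Learning **2** pp. 285–318 (1988)
12. Martin, E., Sharma, A., Stephan, F.: *On ordinal VC-dimension and some notions of complexity.* In Proc. of the 14th Intern. Conf. on Algorithmic Learning Theory. Springer-Verlag (2003). Journal version in Theoretical Computer Science **364** (2006). Statement numbers refer to the 2003 version.
13. Pálfy, P.P.: *Unary polynomials in algebras I.* Algebra Universalis **18** pp. 262–273 (1984)
14. Post, E.: *The Two-Valued Iterative Systems of Mathematical Logic.* Annals of Mathematics Studies **5**, Princeton University Press (1941)
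15. Vapnik, V., Chervonenkis, A.: *On the uniform convergence of relative frequencies of events to their probabilities.* Theory of Probability and its Applications **16(2)** pp. 264–280 (1971)
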